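# DETERMINISTIC (k, z)-CLUSTERING UNDER DISTANCE UPDATES IN POLYLOGARITHMIC TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study (k, z)-clustering, which includes k-median and k-means, on a fixed set of $n$ points whose pairwise distances change over time. When distances only decrease, a recent local search algorithm maintains a constant-factor approximation in total time $\tilde O(kn^2)$, and its authors ask whether $\tilde O(n^2)$ is possible. We show that it is, and that the distances need not be monotone. Our algorithm is deterministic and processes any sequence of $U$ distance increases and decreases in total time $\tilde O(n^2+U)$. It maintains an ordering of the points whose first $k$ elements are a constant-factor approximate solution for every $k$ at once. The triangle inequality may be relaxed by any constant factor. The algorithm keeps groups of nearby points at every scale and links them into a forest. The triangle inequality guarantees that an adversary who destroys a group makes enough distance changes to pay for its construction.

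## 1 INTRODUCTION

In many applications of clustering, the items stay the same while their dissimilarities are revised. Learned representations are one example: further training brings some pairs together and pushes others apart. Networks are another, since links appear and disappear. In both cases, the effort spent on repairing a clustering should be proportional to the amount of change.

Anonymous (2027) formalized this situation as clustering under *distance updates*. For distances that only decrease, their main theorem gives a deterministic $O(1)$-approximation with total update time $O(kn^2\log^3(nM))$, where $M$ bounds the distances. Their algorithm runs a single local search through the entire update sequence. Monotonicity bounds the number of swaps by $\tilde O(k)$, and each swap takes $O(n^2)$ time. They leave open whether the factor $k$ can be removed. Moreover, their bound on the number of swaps no longer applies once distances may grow. This leads to the following question: *can a constant-factor approximate clustering be maintained deterministically, under arbitrary distance changes, in roughly the time needed to read the input?*

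We answer this question affirmatively.

### 1.1 Terminology and Problem Statement

**(k, z)-clustering.** Let $P$ be a set of $n\ge2$ points with weights $1\le \mathrm{wt}(p)\le n^{O(1)}$, and let $\mathrm{wt}(X)$ denote the total weight of $X\subseteq P$. For $\rho\ge1$, a *ρ-metric* is a symmetric nonnegative function $\mathrm d$ with $\mathrm d(p,p)=0$ and
$$\mathrm d(x,y)\le\rho\,(\mathrm d(x,u)+\mathrm d(u,y))\qquad\text{for all }x,y,u\in P.$$
All distances lie in $\{0\}\cup[1,M]$. For a constant $z\geq 1$, the cost of a set $C\subseteq P$ of *centers* is
$$\mathrm{cost}^z_{\mathrm{wt}}(C):=\sum_{p\in P}\mathrm{wt}(p)\,\mathrm d(p,C)^z .$$
A set of at most $k$ centers is *α-approximate* if its cost is at most $\alpha$ times the minimum over all such sets. These are the assumptions of Anonymous (2027). Arithmetic operations take unit time. We write $L:=\log_2(nM)$, and $\tilde O$ hides powers of $L$.

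**Point sets under distance updates.** The algorithm receives the initial distances and then a sequence of *batches*. A batch lists distinct pairs of points together with their new distances. Each entry is a *distance change*, and $U$ denotes the total number of distance changes. The function $\mathrm d$ must be a ρ-metric initially and after each batch. In the *fully dynamic setting*, the changes are otherwise arbitrary. In the *distance-decrease setting*, no distance ever grows.

**Approximate orderings.** An ordering of $P$ is *α-approximate* if, for every $1\le k\le n$, its first $k$ points are an α-approximate (k, z)-clustering solution.

### 1.2 Our Contributions

Our main result is a fully dynamic algorithm whose running time does not depend on $k$.

**Theorem 1.1.** *For all constants $z\ge1$ and $\rho\ge1$, there is a deterministic algorithm that, given*

- *a weighted set of $n$ points with a ρ-metric subject to batches of distance increases and decreases, and*
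- *an upper bound $M$ on the distances,*

*maintains a $(2\rho)^{97z}$-approximate ordering in total time $O((n^2+U)L^4)$, including preprocessing. For any given $k$, the set of the first $k$ points is maintained explicitly within the same bound.*

Thus, apart from an additive $\tilde O(n^2)$, each distance change takes $O(\log^4(nM))$ amortized time. Being deterministic, the algorithm works against an adaptive adversary. It is faster on monotone sequences.

**Theorem 1.2.** *In the distance-decrease setting, the algorithm of Theorem 1.1 takes total time $O(U+n^2L^2+nL^4)$, including preprocessing.*

The term $U$ is the time needed to read the updates. Anonymous (2027) count only changes between powers of $1+\epsilon$, so that $U=O(n^2L)$. Under that convention, Theorem 1.2 gives total time $\tilde O(n^2)$ and settles their open problem. The bound is $O(n^2\log^2(nM))$ whenever $M\le2^{\sqrt n}$.

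| Algorithm | Distance changes | Deterministic | Relaxation ρ | Total time |
|---|---|---|---|---|
| Anonymous (2027, Theorem 1.4) | decreases | yes | $1+\frac1{16z}$ | $O(U+kn^2L^3)$ |
| Reinserting points in Bhattacharya et al. (2025), $z\in\{1,2\}$ | arbitrary | no | $1$ | $\tilde O(k(n+U))$ |
| Theorem 1.2 | decreases | yes | any constant | $O(U+n^2L^2+nL^4)$ |
| Theorem 1.1 | arbitrary | yes | any constant | $O((n^2+U)L^4)$ |

No bound that is independent of $k$ can avoid the term $n^2$. To see this, take unit weights and $k=n-1$, and answer every distance query of a deterministic algorithm with $M$. Its solution omits some point $p$. If some pair not containing $p$ was never read, we may set that distance to $1$. The result is a metric on which the approximation ratio is at least $M^z$. Hence our bounds, as functions of $n$ and $U$, are optimal up to powers of $L$.

Theorem 1.1 also yields a deterministic algorithm for the more common model of point updates.

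**Corollary 1.3.** *Consider $T$ insertions and deletions of unit-weight points in a ρ-metric space with a distance oracle and distances in $\{0\}\cup[1,M]$. Given an upper bound $n\geq k$ on the number of points present at any time, an $O(1)$-approximate (k, z)-clustering solution can be maintained deterministically in total time $O((n+T)\,nL^4)$.*

Our results are theoretical, and we have not optimized constants. The approximation ratio is $2^{O(z)}$, compared with $z^{O(z)}$ in Anonymous (2027), but for $z\in\{1,2\}$ it is far larger than that of local search. The constants in our running times depend on $z$ and $\rho$.

## 2 RELATED WORK

**Greedy algorithms for (k, z)-clustering.** Mettu & Plaxton (2003) introduced approximate orderings and computed one for k-median in $\tilde O(n^2)$ time. Their algorithm assigns values to balls, and it finds each center by descending through valuable balls of shrinking radius. Dupré la Tour & Saulpic (2024) simplified the method and showed that approximate balls suffice. Forster et al. (2026) gave fast implementations on static graphs. We take both the values and the descent from this line of work. Related descents underlie the robust centers of Fichtenberger et al. (2021). Our use of a price per center goes back to Jain & Vazirani (2001).

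The greedy algorithms choose each center after excluding the surroundings of all earlier centers. This sequential dependence is what we have to avoid. Czumaj et al. (2026) face a similar obstacle in static parallel clustering and overcome it by randomized rounding and kernelization.

**Dynamic clustering under point updates.** Bhattacharya et al. (2024) dynamized randomized local search, and they also used the Mettu–Plaxton approach to maintain the optimal value approximately. Bhattacharya et al. (2025) obtained a constant approximation with $\tilde O(k)$ amortized update time, and Fan (2026) made this bound worst-case. Both algorithms are randomized. They can simulate a batch of distance changes by deleting and reinserting the affected points, which costs up to $\tilde O(k)$ per change. Costa & Farokhnejad (2025) proved lower bounds for deterministic k-median algorithms that read few distances.

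**Clustering in changing metrics.** The work closest to ours is Anonymous (2027). Cruciani et al. (2026) study graphs under edge insertions. There, one update can implicitly change many distances, whereas our model lists the changes explicitly. Degener et al. (2010) maintain a Mettu–Plaxton-type facility location solution for Euclidean points that move along known trajectories. Eisenstat et al. (2014) study an offline facility location problem in evolving metrics.

## 3 TECHNICAL OVERVIEW

The algorithm has two parts: independent *layers* (Section A.1), and a *forest* that links them (Section A.3). In this overview, we assume $z=\rho=1$.

### 3.1 Paying for Groups with the Triangle Inequality

A layer has a radius $r$ and a weight threshold $t$. It maintains disjoint groups of diameter $O(r)$ and weight at least $t$. Every point whose $r$-ball has weight at least $t$ lies near a group. Creating a group around a point $u$ requires scanning a ball around $u$, which may contain $\Omega(n)$ points.

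We never delete a group because it has come close to another one. A group can be deleted only after some member $x$ has moved far from $u$. Every point $v$ scanned at its creation was then close to both $u$ and $x$, and it cannot still be close to both. Hence the adversary has changed $\mathrm d(v,u)$ or $\mathrm d(v,x)$, and this change pays for scanning $v$. As groups are disjoint, each change is charged at most twice.

### 3.2 From Groups to an Ordering

The *price* of a group is roughly its radius times its threshold. Each group points to a nearby group of highest price at a slightly smaller scale, so following pointers leads to a single point. We order the points by the highest price of a group that leads to them. Pointers depend only on the layers and never on other pointers. Therefore changes do not cascade.

Since groups need not be far apart, several of them could waste centers on one optimal cluster. To prevent this, we use a *coarse* and a *fine* layer at each scale. If the weight of a coarse group is concentrated, a fine group detects it. The fine groups that matter have only constantly many neighbors, so a maximal independent set removes duplicates in constant time. If the weight is not concentrated, then a solution that serves such groups cheaply needs at least two centers per group on average.

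### 3.3 Bounding the Cost

We follow the $k$ paths that lead to our centers while lowering the price geometrically. As long as a path is at a fine group that the optimum serves cheaply, it has an optimal center of its own, and our center is a good substitute for that one. Otherwise we stop following the path.

Paths stopped at groups that are costly for the optimum are charged to the optimal cost. Paths stopped at cheap coarse groups use up two optimal centers each. As a result, they can at most double the number of stopped paths in each step. The price falls by a much larger factor, so the total loss is a convergent sum.

## 4 CONCLUSION

Constant-factor (k, z)-clustering under distance updates can be maintained deterministically in time nearly linear in the size of the input, for all $k$ at once and without monotonicity. Two questions remain open: whether the update time can be made worst-case, and whether the approximation ratio of local search is attainable at this speed.

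# APPENDIX

## A AN APPROXIMATE ORDERING UNDER DISTANCE UPDATES

We use the constants
$$K:=(2\rho)^z\ge2,\qquad b:=K^8\ge256,\qquad \Gamma:=b^3,\qquad \Delta:=8b .$$

**Normalized distances.** We first remove the exponent and the zero distances. Let $\eta:=2b^{12}\,\mathrm{wt}(P)$. Set $D(p,p):=0$, and set $D(p,q):=\max\{1,\eta\,\mathrm d(p,q)^z\}$ for $p\ne q$. The relaxed triangle inequality gives
$$D(x,y)\le K\max\{D(x,u),D(u,y)\}\qquad\text{for all }x,y,u\in P.\tag{1}$$
For distinct points, $D$ lies in $[1,M']$, where $M':=\eta M^z$ and $\log M'=O(L)$. From now on, distances, diameters and the balls $B(x,r):=\{y\in P:D(x,y)\le r\}$ refer to $D$. We write $\mathrm{cost}(C):=\sum_p\mathrm{wt}(p)D(p,C)$.

**Observation A.1.** *A solution that is $b^{12}$-approximate for $\mathrm{cost}$ is $(2\rho)^{97z}$-approximate for $\mathrm{cost}^z_{\mathrm{wt}}$.*

*Proof.* Every nonempty $C$ satisfies $\eta\,\mathrm{cost}^z_{\mathrm{wt}}(C)\le\mathrm{cost}(C)\le\eta\,\mathrm{cost}^z_{\mathrm{wt}}(C)+\mathrm{wt}(P)$. So if $C$ is $b^{12}$-approximate and $C'$ is any solution, then
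$$\mathrm{cost}^z_{\mathrm{wt}}(C)\le b^{12}\,\mathrm{cost}^z_{\mathrm{wt}}(C')+\tfrac12 .$$
The left side is either $0$ or at least $1$. Hence it is at most $2b^{12}\,\mathrm{cost}^z_{\mathrm{wt}}(C')$, and $2b^{12}\le K^{97}$. □

### A.1 Layer Algorithm

**Definition A.2 (layer).** *A layer with radius $r>0$ and threshold $t>0$ consists of a set of groups and a graph on the groups. Each group $A$ has an anchor $a_A$, a core $Q_A$ and a range $R_A$, with $a_A\in Q_A\subseteq R_A\subseteq P$. The following properties hold.*

- **(P1)** *The cores are pairwise disjoint, and each has weight at least $t$.*
- **(P2)** *We have $B(x,r)\subseteq R_A$ for all $x\in Q_A$, and $\mathrm{diam}(R_A)\le K^5r$.*
- **(P3)** *Every point $x$ with $\mathrm{wt}(B(x,r))\ge t$ lies in some range.*
- **(P4)** *Two groups whose cores contain points at distance at most $r$ are adjacent. Adjacent groups $A,A'$ satisfy $\mathrm{diam}(R_A\cup R_{A'})\le K^7r$.*
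- **(P5)** *Call a group small if its degree is at most $\Delta$. Some small groups are leaders, and no two leaders are adjacent. Every other small group has a designated adjacent leader, its delegate. No other group has a delegate.*

*Each point that lies in some range also has a designated server, which is a group whose range contains it.*

A distance change *crosses* a value $s$ if exactly one of the old and new values of $D$ is at most $s$. The change is *relevant* to the layer if it crosses one of $r,Kr,\dots,K^5r$. An *event* is any of the following:

- a group is created or deleted;
- a point enters or leaves a core;
- a server or a delegate is set, changed or removed.

**Lemma A.3.** *A layer can be maintained deterministically in total time $O(n^2+U')$, including preprocessing, when it is given its $U'$ relevant changes. The number of events is $O(n^2+U')$ in general, and $O(n)$ in the distance-decrease setting.*

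**State of the layer algorithm.** The cores, ranges and adjacency lists are doubly linked lists, and we store core weights and degrees. Each point $x$ stores:

- the balls $B(x,r)$ and $B(x,Kr)$, and the weight of $B(x,r)$;
- the group whose core contains $x$, if any;
- the list of groups whose ranges contain $x$.

Different groups have different anchors. Thus $n\times n$ tables of pointers allow any list entry to be found, inserted or removed in constant time.

A point $x$ is *pending* if $\mathrm{wt}(B(x,r))\ge t$ and $x$ lies in no range. We keep a list of the pending points. Between batches, the algorithm maintains the invariant
$$Q_A\subseteq B(a_A,K^3r),\qquad R_A\subseteq B(a_A,K^4r),\qquad D(a_A,a_{A'})\le K^5r\ \text{ for adjacent }A,A'.\tag{2}$$

**Adversarial batches.** The algorithm first updates the stored balls. It then performs four steps, in which each relevant pair is considered in both orders $(p,q)$.

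1. For each relevant pair in which $p$ is the anchor of a group $A$:
   - if $D(p,q)>K^3r$, remove $q$ from $Q_A$;
   - if $D(p,q)>K^4r$, remove $q$ from $R_A$;
   - if $D(p,q)>K^5r$, remove the edge between $A$ and the group anchored at $q$, if there is one.
2. Delete every group whose core weight has fallen below $t$, together with its edges.
3. For each relevant pair with $D(p,q)\le r$ in which $p$ lies in a core $Q_A$, add $q$ to $R_A$. If $q$ lies in another core $Q_{A'}$, also add the edge $AA'$.
4. While there is a pending point $u$, create a group with anchor $u$, core $B(u,r)$ and range $B(u,Kr)$. Make it adjacent to every other group whose core meets $B(u,Kr)$.

Preprocessing builds the balls and runs Step 4. Note that a core never gains points after its creation.

**Servers and delegates.** A point keeps its server until it leaves that group's range or the group is deleted. A point without a server takes any group from its list as soon as there is one.

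A small group *joins* by scanning its neighbors. It takes an adjacent leader as its delegate if one exists, and otherwise becomes a leader. Groups are created as isolated leaders, and they are deleted only after their edges have been removed.

Edges are inserted and removed one at a time. Before such an operation, each small endpoint gives up its delegate or its status as a leader, and the other groups that delegated to these endpoints join again. After the operation, each endpoint that is now small joins. This preserves (P5) in $O(\Delta^2)=O(1)$ time. Nothing changes if both endpoints have degree above $\Delta$ before and after the operation.

### A.2 Analysis of the Layer Algorithm

*Proof of Lemma A.3.*

**Correctness.** Only a relevant change can violate (2), and Step 1 repairs every such violation. In Step 3, inequality (1) gives $D(a_A,q)\le K^4r$, and then $D(a_A,a_{A'})\le K^5r$. In Step 4, an edge to a group $A'$ satisfies $D(u,a_{A'})\le K^4r$. Hence (2) holds after the batch. One application of (1) gives the diameter bound in (P2), and two applications give the bound in (P4). An anchor never leaves its own core.

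Next, consider the state after Step 3, and let $x\in Q_A$ and $D(x,y)\le r$. If this distance exceeded $r$ before the batch, then Step 3 added $y$ to $R_A$. Otherwise $y$ was already in $R_A$, and Step 1 kept it because $D(a_A,y)\le K^4r$. If $y$ lies in another core $Q_{A'}$, the same argument shows that the edge $AA'$ is present, since $D(a_A,a_{A'})\le K^5r$. Thus (P1), (P2) and (P4) hold after Step 3.

Now let $u$ be pending. The ball $B(u,r)$ meets no existing core, since otherwise (P2) would place $u$ in a range. By (1), the new range $B(u,Kr)$ contains every point within distance $r$ of the new core. So each creation preserves (P1), (P2) and (P4). When Step 4 ends, (P3) holds as well.

**Update time.** Initializing the tables takes $O(n^2)$ time. We charge the removal of each list entry, including removals caused by deleting a group, to its insertion. Step 2 examines only groups that lost a point in Step 1. The total time is therefore
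$$O\Big(n^2+U'+\sum_As_A\Big),$$
where $A$ ranges over all groups ever created and $s_A$ is the initial size of $R_A$. At most $n$ groups exist at the end, and they contribute at most $n^2$ to the sum.

Let $A$ be a deleted group with anchor $u$. Its core initially had weight at least $t$, so Step 1 removed some point $x$ from it in some batch $\tau$. After that batch, $D(u,x)>K^3r$.

Let $v$ be any point of the initial range of $A$. When $A$ was created, we had $D(v,u)\le Kr$ and, by (1), $D(v,x)\le K^2r$. After batch $\tau$, inequality (1) forces
$$\max\{D(v,u),D(v,x)\}>K^2r .$$
Hence, for some $y\in\{u,x\}$, a change of $D(v,y)$ crossed $K^2r$ in a batch after the creation of $A$ and no later than $\tau$. At the start of that batch, $y$ was in $Q_A$. We charge the pair $(A,v)$ to this change.

Cores are disjoint, so the change and the choice of its endpoint $y$ determine both $A$ and $v$. Each relevant change is therefore charged at most twice, and the deleted groups contribute at most $2U'$ to the sum.

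**Number of events.** The running time bounds the number of events. If distances only decrease, Steps 1 and 2 do nothing. Then at most $n$ groups are created, and each point enters a core at most once and receives a server at most once. Degrees only grow, so at most $(\Delta+1)n$ edge insertions have a small endpoint. Each of these causes $O(1)$ events. □

### A.3 Ordering Algorithm

**State of the ordering algorithm.** A *level* is an integer $i\le I:=\lceil\log_bM'\rceil$, possibly negative. A *price* is a number $\lambda\in\{\Gamma^{-1},1,\Gamma,\Gamma^2,\dots\}$. For each level and each price there are two layers:

| Layer | Radius | Threshold | Rank |
|---|---|---|---|
| $\mathrm{Fine}(i,\lambda)$ | $b^{i-3}$ | $\lambda/(8b^i)$ | $2i$ |
| $\mathrm{Coarse}(i,\lambda)$ | $b^i$ | $\lambda/b^i$ | $2i+1$ |

A layer whose threshold exceeds $\mathrm{wt}(P)$ satisfies Definition A.2 with no groups, and we do not store it. Every other layer has $b^i\ge1/(8\Gamma\,\mathrm{wt}(P))$ and $\lambda\le8b^I\mathrm{wt}(P)$. So the stored layers involve $O(L)$ levels and $O(L)$ prices. Each is maintained independently by Lemma A.3.

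A group inherits the level, price, rank and type (fine or coarse) of its layer. By (P1) and (P2), every group $A$ of level $i$ satisfies
$$\mathrm{wt}(Q_A)\ge\frac{\mathrm{price}(A)}{8b^i},\qquad\mathrm{diam}(R_A)\le K^5b^i.\tag{3}$$

**The forest.** A group $A'$ is a *candidate* for a group $A$ if
$$\mathrm{rank}(A)-3\le\mathrm{rank}(A')<\mathrm{rank}(A)\qquad\text{and}\qquad R_{A'}\cap Q_A\ne\emptyset .$$
The price of a candidate is unrestricted. The *successor* $\mathrm{next}(A)$ is given by the first rule that applies.

- **(S1)** If $A$ is fine and has a delegate, its successor is that delegate.
- **(S2)** If $A$ has a candidate, its successor is a candidate of maximum price and, subject to that, of minimum rank. Remaining ties are broken arbitrarily.
- **(S3)** Otherwise, its successor is the point $a_A$.

Rule (S2) lowers the rank. Rule (S1) keeps the rank and cannot apply twice in a row. Hence the successor pointers form a forest on the groups and points, and its roots are exactly the points.

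**The output.** The *priority* of a point is the maximum price of a group in its tree. Lemma A.7 shows that every such tree contains a group. The algorithm orders $P$ by non-increasing priority and breaks ties by a fixed numbering.

#### A.3.1 Adversarial Batches of Distance Changes

We store the forest in the following standard data structure.

**Lemma A.4 (Euler tour trees; Henzinger & King, 1999; Tarjan, 1997).** *A forest on $N$ nodes with node values can be maintained deterministically under edge insertions and deletions, with queries for a node of maximum value in the tree of a given node, in $O(\log N)$ time per operation.*

Using two kinds of values, we can find the maximum price in a tree and the point that the tree contains, if any. The points are kept in a balanced search tree with subtree sizes, sorted in the output order.

For each group $A$ and each stored layer $\Lambda$ in the three ranks below $A$, we keep a list $T(A,\Lambda)$ of the points of $Q_A$ that have a server in $\Lambda$. Thus $A$ has a candidate in $\Lambda$ exactly when this list is nonempty. We implement (S2) by inspecting the $O(L)$ lists of $A$, selecting the best nonempty one, and taking the server of its first point.

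A batch is processed in three phases.

1. **Layers.** Each layer processes its relevant changes. At each event, we update the lists $T$ and *mark* groups as follows.
   - If $A$ is created or deleted, or its core or delegate changes, we update the lists of $A$ and mark $A$.
   - If the server of $x$ in $\Lambda$ changes, we visit the $O(L)$ stored layers in the three ranks above $\Lambda$. In each of them, if a core $Q_A$ contains $x$, we update $T(A,\Lambda)$ and mark $A$.
2. **Forest.** We remove the old successor edges of all marked groups. We then compute and insert the successor edges of the marked groups that still exist. At each operation, we record the point in the affected tree, if there is one.
3. **Ordering.** We recompute the priority of each recorded point and reposition it in the search tree.

An unmarked group has the same delegate, lists and associated servers as before, so its successor remains valid. In particular, it does not point to a deleted group. During the second phase, the edge set is always contained in either the old or the new forest. The tree of an unrecorded point does not change. Hence the forest and the ordering are correct after the batch. Preprocessing is handled in the same way, starting from layers without groups.

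### A.4 Analysis of the Ordering Algorithm

We bound the running time in Section A.4.1 and the approximation ratio in Section A.4.2. Section A.4.3 combines the two bounds.

#### A.4.1 Total Update Time

**Lemma A.5.** *The total time, including preprocessing, is $O((n^2+U)L^4)$. In the distance-decrease setting, it is $O(U+n^2L^2+nL^4)$.*

*Proof.* The lists $T$ use a table of $O(nL^3)$ pointers, indexed by a point and two layers of nearby ranks. With this table, each list operation takes constant time.

An event causes $O(L)$ list operations and marks $O(L)$ groups. A marked group needs $O(L)$ time to select its successor, and $O(1)$ operations on the forest and the search tree. The forest has $O(nL^2)$ nodes, so each such operation takes $O(L)$ time. Each event therefore costs $O(L^2)$.

All radii are powers of $K$. For each pair of points, we store the two consecutive powers of $K$ between which its distance lies. The powers crossed by a change can then be listed in time proportional to one plus their number, which is $O(L)$. Each power is relevant to $O(L)$ layers.

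In general, Lemma A.3 bounds both the work and the number of events in the $O(L^2)$ layers by $O((n^2+U)L^2)$. This gives the first bound.

If distances only decrease, each pair crosses each power of $K$ at most once. Distributing the changes then takes $O(U+n^2L^2)$ time, and each layer receives $O(n^2)$ changes. By Lemma A.3, the layers take $O(n^2L^2)$ time and produce $O(nL^2)$ events. This gives the second bound. □

#### A.4.2 Approximation Ratio

Fix the state after preprocessing or after any batch. The analysis uses only Definition A.2 and rules (S1)–(S3), so the history of updates plays no role.

**Paths in the forest.** For a group $A$, let $Z(A)$ be the union of the ranges of all groups on the path from $A$ to its root. By (S3), the root belongs to $Z(A)$.

**Lemma A.6.** *If $A$ has level $i$, then $\mathrm{diam}(Z(A))\le K^7b^i$.*

*Proof.* We use induction over the finitely many stored levels. On level $i$, the path contains at most one coarse group, followed by at most two fine groups. If there are two fine groups, they are adjacent in one layer. So $Z(A)$ is the union of at most three sets:

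- the range of the coarse group, of diameter at most $K^5b^i$;
- the union of the ranges of the fine groups, of diameter at most $K^7b^{i-3}$;
- the set $Z(A')$ for the first group $A'$ of lower level, of diameter at most $K^7b^{i-1}$.

Each of these diameters is at most $K^5b^i$. Among the sets that are present, consecutive ones intersect by (S2). Two applications of (1) prove the claim. □

**Lemma A.7.** *Let $i$ be a level and $\lambda$ a price. If $\mathrm{wt}(B(x,b^i))\ge\lambda/b^i$, then some point of priority at least $\lambda$ lies within distance $b^{i+1}$ of $x$. In particular, every point has priority at least $\Gamma^{-1}$.*

*Proof.* By (P3), $x$ lies in the range of a group of $\mathrm{Coarse}(i,\lambda)$. By Lemma A.6, the root of this group is as required.

For the second claim, take $i=-3$ and $\lambda=\Gamma^{-1}$. The threshold is then $1\le\mathrm{wt}(x)$, and $x$ is the only point within distance $b^{-2}$ of $x$. □

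**Open groups.** For a price $\lambda$, a group $A$ is *λ-open* if $\mathrm{price}(A)\ge\lambda$ and its successor is either a point or a group of price less than $\lambda$.

**Lemma A.8.** *Let $A$ be a λ-open group of level $i$, and let $y\in Q_A$.*

- *(a) No candidate for $A$ has price at least $\lambda$.*
- *(b) We have $\mathrm{wt}(B(y,b^{i-1}))<\lambda/b^{i-1}$.*
- *(c) If $A$ is coarse, then $\mathrm{wt}(B(y,b^{i-3}))<\lambda/(8b^i)$.*
- *(d) If $A$ is fine, then it is a leader of $\mathrm{Fine}(i,\lambda)$. If in addition $\lambda>\Gamma^{-1}$, then $\mathrm{next}(A)$ is a candidate belonging to $\mathrm{Coarse}(i-2,\lambda/\Gamma)$.*

*Proof.* Rule (S1) preserves the price, so it does not apply to $A$. Part (a) then follows from (S2).

If (b) failed, (P3) would give a candidate in $\mathrm{Coarse}(i-1,\lambda)$, which has rank $2i-1$. If (c) failed, (P3) would give a candidate in $\mathrm{Fine}(i,\lambda)$, which has rank $2i$. Both contradict (a).

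For (d), let $\lambda':=\mathrm{price}(A)\ge\lambda$. If $\lambda'=\Gamma^{-1}$, then $\lambda'=\lambda$. Otherwise $\lambda'/\Gamma$ is a price, and
$$Q_A\subseteq B(y,K^5b^{i-3})\subseteq B(y,b^{i-2}),\qquad \mathrm{wt}(Q_A)\ge\frac{\lambda'}{8b^i}\ge\frac{\lambda'/\Gamma}{b^{i-2}} .$$
By (P3), $A$ has a candidate in $\mathrm{Coarse}(i-2,\lambda'/\Gamma)$, which has rank $2i-3$. Part (a) gives $\lambda'/\Gamma<\lambda$, so again $\lambda'=\lambda$. This candidate has the largest price that (a) allows and the smallest possible rank. Hence (S2) selects a candidate in its layer.

Finally, suppose that $A$ has more than $\Delta=8b$ neighbors. By (P4), their cores lie in $B(y,K^7b^{i-3})\subseteq B(y,b^{i-1})$. By (P1), their total weight exceeds $8b\cdot\lambda/(8b^i)=\lambda/b^{i-1}$, which contradicts (b). So $A$ is small. As it has no delegate, it is a leader. □

A point $c$ *touches* a group $A$ of level $i$ if $D(c,Q_A)\le b^{i-5}$.

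**Lemma A.9.** *If a point touches two distinct λ-open groups, then both are coarse and they have the same level.*

*Proof.* Let the groups be $A$ and $A'$, with $\mathrm{rank}(A)\le\mathrm{rank}(A')$ and levels $i\le i'$. By (1), there are $x\in Q_A$ and $x'\in Q_{A'}$ with $D(x,x')\le Kb^{i'-5}$.

Suppose that $i'\ge i+2$. Then (1) and (3) give
$$Q_A\subseteq B(x',K^6b^{i'-2})\subseteq B(x',b^{i'-1}),\qquad \mathrm{wt}(Q_A)\ge\frac{\lambda}{8b^i}\ge\frac{\lambda}{b^{i'-1}} .$$
This contradicts Lemma A.8(b) for $A'$.

Hence $i'\le i+1$. The ranks then differ by at most three, and $D(x,x')\le b^{i-3}$. By (P2), we have $x'\in R_A$. If the ranks were different, $A$ would be a candidate for $A'$, contradicting Lemma A.8(a). So the ranks are equal.

If both groups were fine, they would be leaders of $\mathrm{Fine}(i,\lambda)$ by Lemma A.8(d), and adjacent by (P4). This contradicts (P5). □

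**Comparison with an optimal solution.** Fix $k$. Let $C^*$ minimize $\mathrm{cost}$ among all sets of at most $k$ points, and let $\mathrm{OPT}:=\mathrm{cost}(C^*)$. For a group $A$ of level $i$, define
$$F_A:=\{x\in Q_A: D(x,C^*)>b^{i-5}\}.$$
We call $A$ *costly* if $\mathrm{wt}(F_A)>\mathrm{wt}(Q_A)/2$, and *cheap* otherwise.

**Lemma A.10.** *Consider a set of cheap λ-open groups, of which $f$ are fine and $g$ are coarse. At least $f+2g$ centers of $C^*$ touch a group in this set.*

*Proof.* Every cheap group is touched by a center of $C^*$. By Lemma A.9, a center that touches one of the fine groups touches no other group in the set. This gives $f$ centers, none of which touches any of the coarse groups.

For $c\in C^*$ and a coarse group $A$ of level $i$ in the set, let
$$\phi(c,A):=\frac{\mathrm{wt}(Q_A\cap B(c,b^{i-5}))}{\mathrm{wt}(Q_A)} .$$
This quantity is positive only if $c$ touches $A$. Since $A$ is cheap, we have $\sum_c\phi(c,A)\ge1/2$.

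Fix a center $c$ that touches one of the coarse groups. By Lemma A.9, all groups in the set that $c$ touches have the same level $i$. Let $y$ be a core point of one of them with $D(c,y)\le b^{i-5}$. Then $B(c,b^{i-5})\subseteq B(y,b^{i-3})$, so this ball has weight less than $\lambda/(8b^i)$ by Lemma A.8(c).

For each $j\ge0$, the cores in $\mathrm{Coarse}(i,\Gamma^j\lambda)$ are disjoint, and each has weight at least $\Gamma^j\lambda/b^i$. Therefore
$$\sum_A\phi(c,A)\le\sum_{j\ge0}\frac1{8\Gamma^j}\le\frac14 .$$
The sum of all values $\phi(c,A)$ is at least $g/2$. So at least $2g$ centers touch the coarse groups. □

Let $S$ consist of the first $k$ points of the ordering, and let $\lambda_0$ be the smallest priority in $S$. Every point of priority greater than $\lambda_0$ belongs to $S$. For $c\in C^*$, let $\delta_c:=D(c,S)$, and define the *loss* of $c$ as
$$v(c):=\delta_c\cdot\mathrm{wt}(B(c,\delta_c/b^3)).$$
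Weights and nonzero distances are at least $1$, so either $v(c)=0$ or $v(c)\ge1$.

**Lemma A.11.**

- *(a) We have $\mathrm{cost}(S)\le Kb^3\,\mathrm{OPT}+K\sum_{c\in C^*}v(c)$.*
- *(b) Every $c\in C^*$ satisfies $v(c)<b^2\Gamma\lambda_0$.*
- *(c) If $c\in C^*$ touches a λ-open group whose root is in $S$, then $v(c)<b^2\lambda$.*

*Proof.* (a) Let $c$ be a center of $C^*$ closest to a point $p$. By (1), $D(p,S)\le K\max\{D(p,c),\delta_c\}$. This is at most $K\delta_c$ if $p\in B(c,\delta_c/b^3)$, and at most $Kb^3D(p,c)$ otherwise. Multiply by $\mathrm{wt}(p)$ and sum over $p$.

(b) We may assume that $\delta_c>0$. Choose the level $i$ with $b^{i+1}<\delta_c\le b^{i+2}$. No point of priority at least $\Gamma\lambda_0$ lies within distance $b^{i+1}$ of $c$. By Lemma A.7, $\mathrm{wt}(B(c,b^i))<\Gamma\lambda_0/b^i$. Since $\delta_c/b^3\le b^i$, the claim follows.

(c) Let the group have level $i$, and let $y$ be a point of its core with $D(c,y)\le b^{i-5}$. Lemma A.6 and (1) give $\delta_c\le K^8b^i=b^{i+1}$. Hence
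$$B(c,\delta_c/b^3)\subseteq B(c,b^{i-2})\subseteq B(y,b^{i-1}).$$
By Lemma A.8(b), we get $v(c)<b^{i+1}\cdot\lambda/b^{i-1}=b^2\lambda$. □

**Following the paths.** Let $\lambda_h:=\lambda_0/\Gamma^h$ for $h=0,\dots,m$, where $\lambda_m=\Gamma^{-1}$. For each $s\in S$, fix a path in the forest from a group of price at least $\lambda_0$ to $s$. Let $A_h(s)$ be the last group on this path whose price is at least $\lambda_h$. This group is $\lambda_h$-open. Different points $s$ give different groups, because their paths lie in different trees.

Set $S_0:=S$. For $h=0,\dots,m$, split $S_h$ into three parts according to the group $A_h(s)$:

- the $p_h$ points for which it is costly;
- the $g_h$ points for which it is cheap and coarse;
- the points for which it is cheap and fine, which form $S_{h+1}$.

The next lemma bounds the contribution of the costly groups over all prices together.

**Lemma A.12.** *We have $\sum_{h=0}^m\lambda_hp_h\le192\,b^5\,\mathrm{OPT}$.*

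*Proof.* Let $s\in S_h$, and suppose that $A=A_h(s)$ is costly and has level $i$. By (3), $\mathrm{wt}(F_A)\ge\mathrm{price}(A)/(16b^i)$. Hence
$$\lambda_h\le16\sum_{x\in F_A}\mathrm{wt}(x)\,b^i\cdot\frac{\lambda_h}{\mathrm{price}(A)}.\tag{4}$$
For each such $h$ and $s$, and each $x\in F_A$, place a *load* of $\lambda_h/\mathrm{price}(A)$ on the pair $(x,i)$. We show that every pair receives a total load of at most $6$.

For any one price, $x$ lies in at most two cores of level $i$, one fine and one coarse. So the load coming from $h=0$ is at most $2\sum_{j\ge0}\Gamma^{-j}\le4$.

Now suppose that $(x,i)$ receives load from $A=A_h(s)$ with $h\ge1$. We claim that $\lambda_h$ is the largest price of any level-$i$ group whose core contains $x$.

Since $s\in S_h$, the group $A':=A_{h-1}(s)$ is fine. Let $j$ be its level. By Lemma A.8(d), its successor $A''$ belongs to $\mathrm{Coarse}(j-2,\lambda_h)$, and there is a point $y\in Q_{A'}\cap R_{A''}$. As $A$ is the last group on the path with price at least $\lambda_h$, it equals $A''$ or comes after it. Hence $i\le j-2$, and Lemma A.6 gives $D(x,y)\le K^7b^{j-2}$.

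Let $E$ be any group of level $i$ with $x\in Q_E$. By (1) and (3), we have $Q_E\subseteq B(y,K^8b^{j-2})=B(y,b^{j-1})$. Applying Lemma A.8(b) to $A'$ yields
$$\frac{\mathrm{price}(E)}{8b^{j-2}}\le\mathrm{wt}(Q_E)<\frac{\lambda_{h-1}}{b^{j-1}} .$$
Thus $\mathrm{price}(E)<\lambda_{h-1}$, which means $\mathrm{price}(E)\le\lambda_h$. The group $A$ is one such $E$, and its price is at least $\lambda_h$. This proves the claim and shows that $\mathrm{price}(A)=\lambda_h$.

By the claim, at most one index $h\ge1$ places load on $(x,i)$. It does so through at most two groups, each contributing load $1$. The total load is therefore at most $6$.

A pair $(x,i)$ receives load only if $b^i<b^5D(x,C^*)$. The sum of $b^i$ over these levels is at most $2b^5D(x,C^*)$. Summing (4) gives the bound $16\cdot6\cdot2\,b^5\,\mathrm{OPT}$. □

**Lemma A.13.** *We have $\mathrm{cost}(S)\le b^{12}\,\mathrm{OPT}$.*

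*Proof.* Let $e_h:=k-|S_h|$. Then $e_0=0$ and $e_{h+1}=e_h+p_h+g_h$.

Apply Lemma A.10 to the cheap groups $A_h(s)$ with $s\in S_h$. At least $|S_{h+1}|+2g_h$ centers of $C^*$ touch these groups. Since $|C^*|\le k$, this has two consequences.

- **(i)** We have $2g_h\le e_{h+1}$, and therefore $e_{h+1}\le2e_h+2p_h$.
- **(ii)** By Lemma A.11(c), at most $e_{h+1}$ centers of $C^*$ have $v(c)\ge b^2\lambda_h$.

Let $X:=\sum_{h=0}^m\lambda_he_{h+1}$. Multiplying the recurrence in (i) by $\lambda_h$ and summing gives
$$X\le\frac2\Gamma X+2\sum_{h=0}^m\lambda_hp_h .$$
Since $\Gamma\ge4$, Lemma A.12 implies $X\le768\,b^5\,\mathrm{OPT}$.

Consider a center $c$ with $v(c)>0$. Then $v(c)\ge1>b^2\lambda_m$, so there is a smallest $h$ with $v(c)\ge b^2\lambda_h$. For this $h$, we have $v(c)<b^2\Gamma\lambda_h=b^5\lambda_h$. This follows from the minimality of $h$ if $h\ge1$, and from Lemma A.11(b) if $h=0$. By (ii),
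$$\sum_{c\in C^*}v(c)\le b^5\sum_{h=0}^m\lambda_he_{h+1}\le768\,b^{10}\,\mathrm{OPT}.$$
Finally, Lemma A.11(a) and $K\ge2$ give
$$\mathrm{cost}(S)\le(Kb^3+768Kb^{10})\,\mathrm{OPT}\le K^{11}b^{10}\,\mathrm{OPT}\le b^{12}\,\mathrm{OPT}.\qquad\square$$

#### A.4.3 Proof Completion of Theorems 1.1 and 1.2

The ordering algorithm is deterministic and does not depend on $k$. Lemma A.13 holds for every $k$, initially and after every batch. By Observation A.1, the ordering is therefore $(2\rho)^{97z}$-approximate. Both time bounds follow from Lemma A.5.

Repositioning one point changes the set of the first $k$ points by at most one exchange. The search tree identifies this exchange in $O(\log n)$ time. Hence this set can be maintained explicitly within the same bounds. □

## B APPLICATION TO (k, z)-CLUSTERING UNDER POINT UPDATES

*Proof of Corollary 1.3.* Let $\alpha:=(2\rho)^{97z}$ and $H:=2\alpha nM$. We apply Theorem 1.1 to $n+1$ unit-weight *slots*. Each current point occupies one slot, and the remaining slots are *idle*. At least one slot is always idle. Distances are defined as follows:

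- two occupied slots have the distance of their points;
- two idle slots are at distance $0$;
- an idle slot and an occupied slot are at distance $H$.

Since $H\ge M$, this is a ρ-metric, and $\log(nH)=O(L)$. Inserting or deleting a point is a batch of at most $n$ distance changes. The total time is therefore $O((n^2+Tn)L^4)$.

We output the points that occupy any of the first $k+1$ slots. Suppose that some point is present, and let $\mathrm{OPT}_k\le nM^z$ be the optimal cost of the current points. An optimal solution together with one idle slot serves all slots at cost $\mathrm{OPT}_k$. So the first $k+1$ slots have cost at most $\alpha\,\mathrm{OPT}_k<H^z$.

It follows that these $k+1$ slots include an idle one, and that every occupied slot is served by an occupied slot. The output thus has at most $k$ centers and cost at most $\alpha\,\mathrm{OPT}_k$. □
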